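# On the number of efficient vertices of linear fractional problems with two or more criteria

Claude

*Autonomous unpublished manuscript*

## Introduction

The subject of this paper is the work needed to generate the efficient set when some objective functions are ratios of affine functions. For two criteria, finite algorithms have been given by Choo and Atkins [2], Martein [10], and Malivert and Popovici [9]. Martein's sequential method treats one linear and one fractional criterion, and the general case is brought to this form by the Charnes–Cooper transformation. No estimate of the number of steps is given in [10].

On arbitrary polyhedra the worst case is exponential already for linear criteria [11]. To isolate the effect of the ratios we restrict the feasible region, beginning with the box $C_n=[0,1]^n$.

We count *stable* vertices, that is, vertices which stay efficient under all sufficiently small changes of the numerators. For almost all data these are all the efficient vertices. Some such convention is necessary, since for $f_2=-f_1$ every point is efficient.

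Set $\Phi_k(n)=\binom n0+\dots+\binom nk$. With $p$ linear criteria the box has at most $\Phi_{p-1}(n)$ stable vertices, by the usual count of cells in a hyperplane arrangement (see [13]). Our main findings, for $p\ge2$, are the following.

1. With $p-1$ linear criteria and one ratio, the largest number of stable vertices of $C_n$ is **exactly** $\Phi_p(n)$. With $p$ ratios having at most two different denominators it is **exactly** $2\Phi_p(n-1)$. For bicriteria problems with no, one or two ratios, the maxima are therefore
$$n+1,\qquad \tfrac12(n^2+n+2),\qquad n^2-n+2 .$$
2. On the box, Martein's method can be forced through $n^2$ bases. In general position no more than $n^2$ bases carry a segment of efficient points.
3. Let the box be cut by $m$ equations, and let the denominators span a space of dimension at most $\kappa\le p$. For fixed $m,p,\kappa$ the maximum is $\Theta(n^{m+p+\kappa-2})$.
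4. With one linear criterion and one ratio, the base polytope of a matroid on $n$ elements can have $\Omega(n^{8/3})$ stable vertices. For two linear criteria the sharp order is $n^{4/3}$, by Dey [3] and Eppstein [5]. For polymatroids, one linear criterion and one ratio give the sharp order $n^4$.

The closest earlier work is geometric. Bern et al. [1] studied the image of a box under ratios with a common denominator as a projection of a zonotope. Eppstein's "Ukrainian Easter egg" is a 3-zonotope with a planar section of quadratic size, and Rörig, Witte and Ziegler [12] extended it to all dimensions. These sections give long efficient paths for linear criteria with side constraints. We use the theorem of [12] when $m>0$, and our use of widely separated scales is in the same spirit. We know of no earlier lower bound for ratios on the box of higher order than the bound for linear criteria.

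We do not determine the exact maximum for $\kappa\ge3$ or $m\ge1$, nor a matching upper bound for matroids.

## 2. Some properties of efficient vertices

Let $R\subset\mathbb R^n$ be a nonempty polytope and consider
$$P:\quad \max\,(f_1(x),\dots,f_p(x)),\quad x\in R,\qquad f_j=N_j/D_j,\quad p\ge 2,$$
where $N_j,D_j$ are affine and $D_j>0$ on $R$. The criterion $f_j$ is *linear* if $D_j=1$. For $x\in R$ and $\lambda\in\mathbb R^p$, the affine function
$$L_{x,\lambda}=\sum_j\lambda_j\,\big(N_j-f_j(x)D_j\big)$$
vanishes at $x$. We write $\lambda>0$ if all components are positive. Part i) of the next lemma is known [8].

**Lemma 2.1.**

i) A point $x$ is efficient if and only if $L_{x,\lambda}\le0$ on $R$ for some $\lambda>0$.

ii) A vertex $x$ is stable if and only if $L_{x,\lambda}<0$ on $R\setminus\{x\}$ for some $\lambda>0$.

iii) For fixed $R$ and denominators, and almost all numerators, every efficient vertex is stable.

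*Proof.* i) The difference $f_j(x')-f_j(x)$ has the sign of $(N_j-f_j(x)D_j)(x')$. So $x$ is efficient for $P$ exactly when it is efficient for these $p$ affine functions. On a polyhedron this means that it maximizes a positive combination of them [7].

ii) The condition amounts to strict inequalities at the other vertices, so it survives small perturbations. Conversely, let $x$ be stable, and let $e$ be affine, zero at $x$ and positive elsewhere on $R$. Replace each $N_j$ by $N_j+\delta e$ with small $\delta>0$. By i), $L_{x,\lambda}+\delta(\sum\lambda_j)e\le0$ on $R$ for some $\lambda>0$.

iii) The numerators for which a given vertex is efficient form a semialgebraic set, whose boundary has measure zero. ∎

The upper bounds rest on a count for central projections of zonotopes; compare [1]. Let $G(x)=g_0+\sum x_ig_i\in\mathbb R^\nu$, $\nu\ge3$, and assume that some linear form is positive on $G(C_n)$. For a face $F$ of $C_n$ let $J(F)$ be its set of free coordinates. Call $F$ *exposed* if

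a) for some $y$, the function $y^TG$ is zero on $F$ and negative on $C_n\setminus F$;

b) for $x\in F$, the vectors $G(x)$ and $g_i$, $i\in J(F)$, are linearly independent.

**Lemma 2.2.** There are at most $2\Phi_{\nu-2}(n-1)$ exposed vertices and, for fixed $\nu$, $O(n^{\nu-2})$ exposed faces.

*Proof.* For $n<\nu$ the first bound equals $2^n$, so let $n\ge\nu$. Condition a) consists of strict inequalities and of linear equations in $y$, which are independent by b). Exposed faces therefore remain exposed under small changes of $G$. We may thus assume that, for every vertex $x$, any $\nu$ of the vectors $G(x),g_1,\dots,g_n$ are independent.

The cone $Y=\{y: y^TG\le0\text{ on }C_n\}$ is pointed and has dimension $\nu$. For a nonzero boundary point $y$, the zero set of $y^TG$ in $C_n$ is a face $F$ with $J(F)=\{i:y^Tg_i=0\}$. By our assumption $|J(F)|\le\nu-2$ and $F$ is exposed. Hence exposed faces correspond bijectively to the nonzero proper faces of $Y$, and the face corresponding to $F$ has dimension $\nu-1-|J(F)|$.

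Suppose that $I\subseteq J(F)$ for some exposed $F$, and put $Y_I=\{y\in Y:y^Tg_i=0,\ i\in I\}$. By b) there is $y'$ with $y'^TG=-1$ on $F$. Adding a small positive multiple of $y'$ to the vector in a) gives a point of $Y_I$ interior to $Y$. So $Y_I$ is a pointed cone of dimension $\nu-|I|$, and its nonzero proper faces correspond to the exposed faces whose free set contains $I$. Euler's relation for a cross-section of $Y_I$ gives
$$\sum_{F\text{ exposed},\ J(F)\supseteq I}(-1)^{|J(F)|-|I|}=1+(-1)^{\nu-|I|}.\tag{2.1}$$

For all other $I$ the sum is empty. Add the left-hand sides over all $I$. A face contributes $1$ if $J(F)=\emptyset$ and $0$ otherwise. The number of exposed vertices is therefore at most
$$2\left[\binom n{\nu-2}+\binom n{\nu-4}+\cdots\right]=2\Phi_{\nu-2}(n-1).$$

By (2.1) there are at most $2\binom n{\nu-2}$ exposed faces of dimension $\nu-2$. They correspond to the extreme rays of $Y$, so every exposed face lies in one of them. Each of them has $3^{\nu-2}$ faces. ∎

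**Theorem 2.1.** Let the denominators span a space of affine functions of dimension at most $\kappa$. The number of stable vertices is

i) at most $2\Phi_{p+\kappa-2}(n-1)$ if $R=C_n$;

ii) at most $\Phi_{p+\kappa-2}(n)$ if $R=C_n$ and some criterion is linear;

iii) $O(n^{m+p+\kappa-2})$ if $R=\{x\in C_n:Ax=b\}$, where $A$ has $m$ rows and $m,p,\kappa$ are fixed.

*Proof.* i) and iii). Let the $\nu=p+\kappa+m$ components of $G$ be the numerators, $\kappa$ functions spanning the denominators, and $Ax-b$. By duality, some function $D_1+u^T(Ax-b)$ is positive on $C_n$.

A stable vertex $x^0$ is the only maximizer on $R$ of some $L_{x^0,\lambda}$. By strict complementarity [6] there is $u$ such that the $i$-th coefficient of $L_{x^0,\lambda}+u^T(Ax-b)$ is positive if $x_i^0=1$, negative if $x^0_i=0$, and zero otherwise. This gives a) for the smallest face $F$ of $C_n$ containing $x^0$.

The columns of $A$ indexed by $J(F)$ are independent, $Ax^0-b=0$ and $G(x^0)\neq0$. This gives b). Since $F\cap R=\{x^0\}$, different vertices give different faces, and Lemma 2.2 applies.

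ii) Let $f_1$ be linear and normalize $\lambda_1=1$. The linear parts of the denominators span at most $\kappa-1$ dimensions. So the $n$ coefficients of $L_{x,\lambda}$ are affine functions of $p+\kappa-2$ parameters. At a stable vertex they can be taken nonzero, and their signs determine the vertex. Finally, $n$ hyperplanes cut $\mathbb R^k$ into at most $\Phi_k(n)$ open cells. ∎

These bounds treat the values $f_j(x)$ in $L_{x,\lambda}$ as free parameters, although the vertex $x$ prescribes them. To attain the bounds, every candidate vertex must produce values which make that same vertex optimal.

## 3. The worst case of the sequential method

Let $R=C_n$, $f_1=a^Tx$ and $f_2=(c^Tx+c_0)/(d^Tx+d_0)$. The method of [10] follows the optimal bases of the level problems
$$P_\alpha:\quad \max f_2(x),\quad x\in R,\quad a^Tx=\alpha .$$
After slack variables are added, the bases of $P_\alpha$ correspond to the edges of $C_n$ on which $f_1$ is not constant.

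With $\lambda=(\mu,1)$ and $r=f_2(x)$, the $i$-th coefficient of $L_{x,\lambda}$ is
$$\ell_i(r,\mu)=c_i-rd_i+\mu a_i .$$
We say that $P$ is in *general position* if the equations $\ell_i=0$ define $n$ distinct lines, no three of them concurrent.

**Theorem 3.1.**

i) In general position, at most $n^2$ edges of $C_n$ contain an efficient point in their relative interior.

ii) Let $\tau_i=4^{i-1}$, $w_i=3\tau_i$, $M=2\cdot32^n$ and
$$f_1=-\sum w_ix_i,\qquad f_2=\frac{\sum w_i(M-2^i\tau_i)x_i}{M-\sum2^iw_ix_i}.$$
This problem is in general position and has $\Phi_2(n)$ stable vertices. Moreover, $n^2$ edges contain in their relative interior an efficient point which is the only solution of its level problem.

*Proof.* i) Take such a point $x$ on an edge of direction $k$. By Lemma 2.1 there is $(r,\mu)$ with $\ell_k=0$, with $\ell_i\ge0$ where $x_i=1$, and with $\ell_i\le0$ where $x_i=0$. At most one of these inequalities is tight, and a small move along line $k$ makes it strict. So the edge is determined by one of the at most $n$ open pieces into which the other lines cut line $k$.

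ii) Put $\mu=M+\sigma$ and $h_i(r)=2^i(r-\tau_i)$, so that $\ell_i=w_i(h_i(r)-\sigma)$. Also put $h_0=0$. The lines are in general position because the points $(2^i,8^i/4)$ lie on a strictly convex curve.

For $x\in C_n$ let $t=\sum w_ix_i$ and $r=f_2(x)$. Then
$$|r-t|=\frac{\big|\sum2^iw_i(t-\tau_i)x_i\big|}{M-\sum2^iw_ix_i}<\frac{8^n4^n}{32^n}=1 .$$
Since $w_1+\dots+w_k=4^k-1$, it follows that
$$r<4^k=\tau_{k+1}\ \text{ if }x_i=0\text{ for all }i>k,\qquad r>2\tau_k\ \text{ if }x_k=1.\tag{3.1}$$
If $r\ge2\tau_k$ and $1\le i<k$, then $h_{i+1}(r)\ge2^ir>h_i(r)$. Hence
$$r\ge2\tau_k\quad\Longrightarrow\quad 0<h_1(r)<\dots<h_k(r).\tag{3.2}$$

Let $[j,k]$ be the vertex with ones in positions $j,\dots,k$, read as the origin if $j>k$. The origin is stable, with $\sigma=0$. For $j\le k$, (3.1) and (3.2) show that $[j,k]$ is stable, with $h_{j-1}(r)<\sigma<h_j(r)$. This gives $\Phi_2(n)$ vertices, the most that Theorem 2.1 allows.

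There are two families of edges.

a) For $j<k$, take any interior point of the edge from $[j+1,k]$ to $[j,k]$, with $\sigma=h_j(r)$.

b) For $j\le k$, consider the edge from $[j,k-1]$ to $[j,k]$. By (3.1), $r$ takes every value of $[\tau_k,2\tau_k]$ in its interior. On this interval $h_0<\dots<h_{k-1}$, and $h_i<0$ for $i>k$. Also $h_k=0$ at the left end and $h_k>h_{k-1}$ at the right end. For $j<k$ choose $r$ with $h_k=(h_{j-1}+h_j)/2$, and for $j=k$ choose $r=2\tau_k$. Take $\sigma=h_k(r)$.

In both cases $L_{x,\lambda}$ is zero on the edge and negative elsewhere. A point at least as good as $x$ in both criteria must then lie on the edge and have the same value of $f_1$, so it equals $x$. The number of edges is $\binom n2+\binom{n+1}2=n^2$. ∎

**Remark 3.1.** Each point in ii) is a nondegenerate basic solution. So any method which lists an optimal basis for every efficient level must list all these $n^2$ bases, whatever its pivoting rule. The data are integers of $O(n)$ bits.

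## 4. On attaining the upper bounds

Our examples are perturbations of criteria whose sum is zero.

**Lemma 4.1.** Let $B,W,U_j,V_j$ $(1\le j<p)$ be affine functions with $B>0$ on $R$. Let $x$ be a vertex and put $\rho_j=U_j(x)/B(x)$. Suppose that, for some real $\sigma_j$ and $\eta$, the function
$$L=W+\sum\rho_jV_j+\sum\sigma_jU_j+\eta B$$
is zero at $x$ and negative elsewhere on $R$. Then, for all small $\varepsilon>0$, $x$ is stable for
$$f_j=\frac{U_j}{B-\varepsilon V_j}\quad(j<p),\qquad f_p=\frac{\varepsilon W-\sum U_j}{B}.$$

*Proof.* Take $\lambda_j=1+\varepsilon\sigma_j$ for $j<p$, and $\lambda_p=1$. For small $\varepsilon$ these weights and all denominators are positive. For a suitable number $\eta_\varepsilon$,
$$\varepsilon^{-1}L_{x,\lambda}=W+\sum_{j<p}\lambda_jf_j(x)V_j+\sum_{j<p}\sigma_jU_j+\eta_\varepsilon B .$$
As $\varepsilon\to0$ we have $\lambda_jf_j(x)\to\rho_j$. Evaluation at $x$ then gives $\eta_\varepsilon\to\eta$. So $\varepsilon^{-1}L_{x,\lambda}\to L$, and $L_{x,\lambda}$ is eventually negative at all other vertices. ∎

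If $B=1$, then $f_p$ and every $f_j$ with $V_j=0$ are linear. In this case it suffices that $x$ be the only maximizer of $L$, since $\eta$ adjusts the constant term.

We next describe the vertices to be made stable. Let $\mathcal F_p(n)$ be the set of $\xi\in\{0,1\}^n$ such that the sequence $\xi_1,\dots,\xi_n,0$ changes value at most $p$ times. It has $\Phi_p(n)$ elements. Numbers $\gamma_i$ *agree* with $\xi$ if $\gamma_i>0$ where $\xi_i=1$ and $\gamma_i<0$ where $\xi_i=0$.

Let $\xi\in\mathcal F_p(n)$ be nonzero, with its last one in position $k$. Take the numbers $i+\frac12$ with $i<k$ and $\xi_i\ne\xi_{i+1}$, and add negative integers to obtain $p-1$ distinct *nodes*. Let $\omega_\xi$ be the monic polynomial with these roots. Its values $\omega_\xi(i)$ agree with $\xi$ for $i\le k$.

**Lemma 4.2.** Let $z_i=K^{2i-1}$ and $w_i=K^{2i}$, with $K$ sufficiently large in terms of $n$ and $p$. Let $\xi\in\mathcal F_p(n)$ and $t=1+\sum w_i\xi_i$. Then there is a polynomial $\chi$ of degree at most $p-2$ such that the numbers
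$$z_i(t-z_i)-\chi(i),\qquad i=1,\dots,n,$$
agree with $\xi$.

*Proof.* For $\xi=0$ take $\chi=0$. Otherwise $K^{2k}<t<2K^{2k}$. Let $\chi$ interpolate $H(s)=K^{2s-1}(t-K^{2s-1})$ at the nodes. For $s\le k$ and $K>2^{p-1}$,
$$H^{(p-1)}(s)=(2\ln K)^{p-1}K^{2s-1}\big(t-2^{p-1}K^{2s-1}\big)>0 .$$
By the remainder formula for interpolation, $H(i)-\chi(i)$ has the sign of $\omega_\xi(i)$ for $i\le k$.

The nodes do not depend on $K$, and $0<H<2K^{4k-1}$ at each of them. Hence $\chi(i)=O(K^{4k-1})$ for $i\le n$. For $i>k$ we have $H(i)\le-\frac12K^{4k+2}$, so $H(i)-\chi(i)<0$. ∎

**Theorem 4.1.** For all $n\ge1$ and $p\ge2$, the largest number of stable vertices of $C_n$ for $p-1$ linear criteria and one linear fractional criterion is $\Phi_p(n)$.

*Proof.* The upper bound is Theorem 2.1 ii). For the lower bound use Lemma 4.1 with $B=1$ and
$$U_1=1+\sum w_ix_i,\qquad V_1=\sum w_iz_ix_i,\qquad W=-\sum w_iz_i^2x_i,$$
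$$U_j=\sum_i w_i\,i^{j-1}x_i,\qquad V_j=0\qquad(2\le j<p).$$
At $\xi\in\mathcal F_p(n)$ we have $\rho_1=t$. The $i$-th coefficient of $L$ is $w_i\big[z_i(t-z_i)+\sum_j\sigma_ji^{j-1}\big]$. By Lemma 4.2 these coefficients agree with $\xi$ for a suitable $\sigma$. ∎

To treat more ratios we use Cartesian products. Let $u,v,\psi$ be linear functions on a polytope $S$. Call a vertex $y$ an *equilibrium* if it is the only maximizer of $\psi+u(y)v$ on $S$. For example, $C_s$ has $s+1$ equilibria for
$$u=v=\sum y_i,\qquad \psi=-\sum\big(i-\tfrac12\big)y_i.\tag{4.1}$$

**Lemma 4.3.** Let $\varphi_0,\dots,\varphi_{p-1}$ be affine functions on a polytope $Q$. Suppose that each of $N$ vertices is the only maximizer of $\varphi_0+\sum\sigma_j\varphi_j$ for some $\sigma\in\mathbb R^{p-1}$. Let $0\le q<p$, and let $S_1,\dots,S_q$ have $s_1,\dots,s_q$ equilibria. Then some problem on $Q\times S_1\times\dots\times S_q$ with $q$ ratios and $p-q$ linear criteria has at least $Ns_1\cdots s_q$ stable vertices.

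*Proof.* Let $u_j,v_j,\psi_j$ be the functions on $S_j$, taken as zero for $j>q$. Apply Lemma 4.1 with
$$B=1,\qquad U_j=\delta\varphi_j+u_j,\qquad V_j=v_j/\delta,\qquad W=\delta\varphi_0+\sum\psi_j/\delta .$$
Let $x$ be one of the $N$ vertices, with its vector $\sigma$, and let the $y_j$ be equilibria. At $(x,y_1,\dots,y_q)$ we have $\rho_j=u_j(y_j)+\delta\varphi_j(x)$ and
$$L=\eta+\delta\Big(\varphi_0+\sum\sigma_j\varphi_j\Big)+\delta^{-1}\sum_{j\le q}\big(\psi_j+\rho_jv_j+\delta\sigma_ju_j\big).$$
The $j$-th bracket in the last sum tends to $\psi_j+u_j(y_j)v_j$ as $\delta\to0$. So for small $\delta>0$ the chosen vertex is the only maximizer of $L$. One $\delta$ serves for all the finitely many choices. ∎

**Theorem 4.2.** Fix $m\ge0$, $p\ge2$ and $1\le\kappa\le p$. The bound $O(n^{m+p+\kappa-2})$ of Theorem 2.1 iii) is attained, up to a constant factor, by problems with $\kappa-1$ ratios and $p-\kappa+1$ linear criteria.

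*Proof.* Theorem 1.2 of [12] states that, for fixed $d\ge2$, the largest number of vertices of a central planar section of a $d$-dimensional zonotope with $s$ zones is $\Theta(s^{d-1})$. Take $d=m+2$. The preimage of such a section is a polytope $Q_0\subseteq C_s$ defined by $m$ equations. An affine map $(\varphi_0,\varphi_1)$ sends it onto a polygon with $\Omega(s^{m+1})$ vertices.

After changing the sign of $\varphi_0$ if necessary, at least half of these vertices uniquely maximize $\varphi_0+\sigma_1\varphi_1$ on the polygon for some $\sigma_1$. Their preimages are disjoint faces of $Q_0$. A small generic change of $\varphi_0$ selects a unique maximizer in each of them.

Let $s=\lfloor n/(p+\kappa-2)\rfloor$. For each $j=2,\dots,p-1$, multiply $Q_0$ by a copy of $C_s$ carrying the functions (4.1), put $\varphi_j=v$, and add $\psi$ to $\varphi_0$. Add $n-s(p+\kappa-2)$ further coordinates in $[0,1]$, each with coefficient $-1$ in $\varphi_0$. This gives a polytope $Q$ with $N=\Omega(s^{m+p-1})$. Now apply Lemma 4.3 with $q=\kappa-1$ and $S_j=C_s$. ∎

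**Theorem 4.3.** Consider one linear and one linear fractional criterion.

i) There are transversal matroids on at most $n$ elements whose base polytopes have $\Omega(n^{8/3})$ stable vertices for suitable criteria.

ii) For base polytopes of polymatroids on at most $n$ elements, the maximum is $\Theta(n^4)$.

*Proof.* If $S$ has $N$ equilibria, Lemma 4.3 with $Q=S_1=S$, $\varphi_0=\psi$ and $\varphi_1=v$ gives $N^2$ stable vertices on $S\times S$. A product of base polytopes is the base polytope of the direct sum.

i) Appendix A gives a transversal matroid with at most $8k^3$ elements and at least $k^4$ equilibria.

ii) Take unit vectors $e_0,\dots,e_{s-1},e'_1,\dots,e'_s$, and let $S$ be the Minkowski sum of the segments $[e_i,e'_j]$. It is a polymatroid base polytope. Let $u=v$ be the sum of the first $s$ coordinates, and let $\psi(e_i)=-si$ and $\psi(e'_j)=j-\frac12$. For an integer $t\in[0,s^2]$, the function $\psi+tv$ selects $e_i$ from $[e_i,e'_j]$ exactly when $si+j\le t$. This happens for $t$ segments, so there are $s^2+1$ equilibria.

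For the upper bound, every edge of a base polytope is parallel to a difference of unit vectors. A unique maximizer of $L_{x,\lambda}$ is thus determined by the signs of the $\binom n2$ affine functions $\ell_i-\ell_j$ of $(r,\mu)$. These have $O(n^4)$ sign patterns. ∎

## 5. A numerical example

**Example 5.1.** The extremal behaviour occurs already with small data. On $C_3$ let
$$f_1=-(x_1+2x_2+4x_3),\qquad f_2=\frac{113x_1+222x_2+400x_3}{100+4x_1+6x_2}.$$
Here $\ell_i$ has the sign of $h_i-\mu$, where $h_1=113-4r$, $h_2=111-3r$ and $h_3=100$. The table, with $h_1,h_2$ rounded, shows $\Phi_2(3)=7$ stable vertices.

| $x$ | $r$ | $h_1$ | $h_2$ | $\mu$ |
|---|---|---|---|---|
| 000 | 0 | 113 | 111 | 114 |
| 100 | 113/104 | 108.65 | 107.74 | 108 |
| 010 | 222/106 | 104.62 | 104.72 | 104.7 |
| 110 | 335/110 | 100.82 | 101.86 | 100.5 |
| 001 | 4 | 97 | 99 | 99.5 |
| 011 | 622/106 | 89.53 | 93.40 | 90 |
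| 111 | 735/110 | 86.27 | 90.95 | 80 |

The efficient path is
$$000\to100\to(1,\tfrac{19}{42},0)\Rightarrow(0,\tfrac{20}{21},0)\to010\to110\to(1,1,\tfrac9{160})$$
$$\Rightarrow(0,1,\tfrac{49}{160})\to(0,1,\tfrac5{12})\Rightarrow(0,0,\tfrac{11}{12})\to001\to011\to111 .$$
The nine simple arrows lie on nine different edges. The double arrows cross square faces with both criteria constant. Each returns to zero a variable which had already reached one, and this is what makes the path long.

## 6. The problem with two denominators

We now drop the assumption that some criterion is linear. The Charnes–Cooper transformation restores it, but replaces the box by a projective image, to which Theorem 2.1 ii) does not apply. For large $n$ the maximum in fact nearly doubles.

**Theorem 6.1.** For all $n\ge1$ and $p\ge2$, the largest number of stable vertices of $C_n$ for $p$ linear fractional criteria with at most two different denominators is $2\Phi_p(n-1)$. In particular, the maximum over all bicriteria linear fractional problems on $C_n$ is $n^2-n+2$.

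*Proof.* The upper bound is Theorem 2.1 i). We shall make $(\xi,0)$ and $(\xi,1)$ stable for every $\xi\in\mathcal F_p(n-1)$.

Let $z_i=K^{2i-1}$ and $w_i=K^{2i}$. All sums over $i$ run through $i<n$. In Lemma 4.1 take
$$B=1+\sum w_ix_i,\qquad W=\sum w_i\,i^{p-1}x_i-\Lambda^3x_n,$$
$$U_1=\sum w_iz_ix_i+\Lambda^2x_n,\qquad V_1=-1-\Lambda^{-1}\sum w_iz_i^2x_i,$$
$$U_j=\sum w_i\,i^{j-1}x_i,\qquad V_j=0\qquad(2\le j<p).$$
The only denominators are $B$ and $B-\varepsilon V_1$. We choose first $K$ large, then $\Lambda$ large, and then $\varepsilon$ small.

Write $\rho=\rho_1$ and $\sigma=-\sigma_1$. Choosing $\eta,\sigma_2,\dots,\sigma_{p-1}$ amounts to choosing a monic polynomial $\pi$ of degree $p-1$. Then
$$L=\pi(0)-\rho+\sum w_i\gamma_ix_i+\gamma_nx_n,$$
where
$$\gamma_i=\pi(i)-\sigma z_i-\rho z_i^2/\Lambda\quad(i<n),\qquad \gamma_n=-\Lambda^3-\sigma\Lambda^2 .$$
For each vertex we need $L$ to vanish there and $\gamma_1,\dots,\gamma_n$ to agree with it.

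*a) The origin.* Here $\rho=0$. Take $\pi(s)=s^{p-1}$ and $\sigma=n^p$.

*b) The vertex $(\xi,0)$ with $\xi\ne0$.* Let $k$ be the position of the last one. Take $\pi=\omega_\xi$, and determine $\sigma$ from $L(\xi,0)=0$. The number $\rho$ does not depend on $\Lambda$. As $\Lambda\to\infty$,
$$\sigma\to\sigma^0=\frac{\pi(0)-\rho+\sum w_i\pi(i)\xi_i}{\sum w_iz_i\xi_i},\qquad \gamma_i\to\gamma_i^0=\pi(i)-\sigma^0z_i,\qquad \gamma_n\to-\infty .$$
It remains to show that the $\gamma_i^0$ agree with $\xi$ for large $K$.

As $K\to\infty$ we have $\rho/z_k\to1$ and $z_k/w_k\to0$, hence $\sigma^0z_k\to\pi(k)>0$. So $\gamma_i^0\to\pi(i)$ for $i<k$, and $\gamma_i^0\to-\infty$ for $k<i<n$. For $i=k$ the definition of $\sigma^0$ gives
$$w_k\gamma_k^0=\rho-\pi(0)-\sum_{i<k}w_i\gamma_i^0\xi_i=z_k(1+o(1))>0,$$
because $w_i\le z_k/K$ for $i<k$.

*c) The vertex $(\xi,1)$.* Now $K$ is fixed, and all estimates refer to $\Lambda\to\infty$. Let $t=1+\sum w_i\xi_i$, so that $\rho=\Lambda^2/t+O(1)$. Take $\chi$ from Lemma 4.2 and set
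$$\pi(s)=s^{p-1}-(\Lambda/t)\chi(s).$$
The equation $L(\xi,1)=0$ reads $\sigma(\Lambda^2+O(1))=-\Lambda^3+O(\Lambda^2)$. Hence $\sigma=-\Lambda+O(1)$ and
$$\gamma_i=\frac\Lambda t\big[z_i(t-z_i)-\chi(i)\big]+O(1)\qquad(i<n).$$
These numbers agree with $\xi$ for large $\Lambda$. The same equation gives
$$\gamma_n=\rho-\pi(0)-\sum w_i\gamma_i\xi_i=\Lambda^2/t+O(\Lambda)>0 .$$

There are finitely many vertices, so one choice of $K,\Lambda,\varepsilon$ serves for all of them. ∎

**Remark 6.1.** By Theorems 2.1 and 4.2, each linear criterion that is replaced by a ratio raises the worst-case exponent on the box by one, as long as another linear criterion remains. The last replacement does not raise it. In order of magnitude, the saving of one denominator by the Charnes–Cooper transformation is therefore the only saving available in general.

## Appendix A (A matroid with many equilibria)

Eppstein [5] obtains long parametric sequences of bases from configurations of lines. We follow this idea, using the point–line grid of Elekes [4]. The additional requirement here is that each basis must reproduce its own parameter value.

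For $1\le\alpha\le k$ and $1\le y\le k^2$, let $A_{\alpha,y}$ have $k+2$ elements, labelled $(\mu,y-\mu\alpha)$ for $\mu=0,\dots,k+1$. Elements with $1\le\mu\le k$ are identified with their labels and may be shared between sets. The other two belong to $A_{\alpha,y}$ alone. There are at most $4k^3$ elements.

Put $\beta=8k^3$ and $\delta=k^2+k$. On an element labelled $(\mu,b)$ set
$$u=v=\mu,\qquad \psi=\beta b-\mu b-\delta\mu^2 .$$
In $A_{\alpha,y}$, passing from element $\mu-1$ to element $\mu$ increases the weight $\psi+tv$ by $t-T(\alpha,\mu,y)$, where
$$T(\alpha,\mu,y)=\beta\alpha+(\delta-\alpha)(2\mu-1)+y,\qquad 1\le\mu\le k+1 .$$
We have $\delta-\alpha\ge k^2$ and $\beta\alpha<T<\beta(\alpha+1)$. So the integers $T$ increase strictly in the lexicographic order of $(\alpha,\mu,y)$. They form $k(k+1)$ runs of $k^2$ consecutive integers.

Let $t\in\frac12+\mathbb Z$. The set $A_{\alpha,y}$ has a unique heaviest element, whose index is the number of values $T(\alpha,\cdot,y)$ below $t$. This element can be a shared one only if $\beta\alpha<t<\beta(\alpha+1)$. Sets with the same $\alpha$ are disjoint, so the heaviest elements of all the sets are distinct.

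Their total $u$-value is the number of all values $T$ below $t$. If $t=T+\frac12$ with $T$ in the $l$-th run, this total is $t-\Delta_l$, where $\Delta_l$ depends only on $l$. Put $\Delta_0=0$.

For each run add a set of two new elements. On one of them $u=v=\psi=0$. On the other $u=\Delta_l-\Delta_{l-1}$, $v=1$, and $-\psi$ is the first integer of the run.

Consider the transversal matroid of all these sets. It has at most $8k^3$ elements. For each $t=T+\frac12$, the heaviest elements of the sets form the only basis of maximum weight $\psi+tv$, and its $u$-value is $(t-\Delta_l)+\Delta_l=t$. The base polytope therefore has at least $k^3(k+1)$ equilibria.
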